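# How Large Must a Random World Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method defines a degree of belief by two limits: the domain size $N$ grows, and then the tolerance $\tau$ for statistical statements shrinks. For unary knowledge bases, Grove, Halpern, and Koller showed that the result can often be computed by maximum entropy. We ask how large $N$ must be, as a function of $\tau$, before that answer is correct for a simple query about one individual. For conjunctions of universal statements and linear statistical statements, each with one reference class, a polynomial in $1/\tau$ suffices. For $m$ defaults with a common tolerance, the worst-case degree is of order $2^m$, and just below the threshold the method can be almost certain of the opposite conclusion. Once a statement may use two reference classes, no tower of exponentials of fixed height suffices. With $k\ge3$ predicates, three statistical statements can hold a degree of belief near $0$, although its limit is $1/2$, until $N$ exceeds a tower of $2^k-4$ exponentials in $1/\tau$. This height is optimal up to an additive constant. For every unary knowledge base, read with equal tolerances, and every simple query that maximum entropy decides, a tower of height $2^k+1$ over a power of $1/\tau$ suffices.

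## 1. Introduction

Suppose that a health official has some approximate statistics about a population and must decide how to treat a particular person, Ann. The *random-worlds method* (Grove, Halpern, & Koller, 1994; Bacchus, Grove, Halpern, & Koller, 1996) tells her to count. Among all ways of describing $N$ individuals that fit her statistics to within a tolerance $\tau$, she finds the fraction in which a given assertion about Ann is true. She then lets $N$ tend to infinity, and afterwards lets $\tau$ tend to zero. Grove, Halpern, and Koller (1994), henceforth GHK, proved that for unary knowledge bases this limit can often be found by maximizing entropy.

Her population, however, is finite. The order of the limits assumes that $N$ is large *compared with* $1/\tau$. How large is that? GHK remark, at the end of their Section 2.2, that convergence is fast and that moderate values of $N$ and $\tau$ should usually be adequate. They do not quantify the dependence of one on the other.

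To see that something is at stake, suppose the official knows that severe cases are ill, that the ill are carriers, and that:

- $\|\mathit{Carrier}(x)\|_x\preceq_1 0$ (almost nobody is a carrier);
- $\|\mathit{Ill}(x)\mid\mathit{Carrier}(x)\|_x+\|\mathit{Unscreened}(x)\|_x\preceq_2 0.01$ (the rate of illness among carriers and the rate of missed screenings add up to at most about 1%);
- $\|\mathit{Severe}(x)\mid\mathit{Ill}(x)\|_x\preceq_3 0.75$ (at most about 75% of the ill are severe cases);
- $\mathit{Ill}(\mathit{Ann})$.

The limiting degree of belief that Ann is a severe case is $1/2$. Yet for small $\tau$, the actual fraction stays near $0$ for all $N$ from a constant multiple of $1/\tau$ up to $e^{1/\tau}$. Further statements like the second can each add one more exponential.

We determine how bad this effect can be, and identify a large class in which it is absent. Write $\exp_j$ for the $j$-fold iterated exponential, with $\exp_0(t)=t$. Our results concern *simple queries*, which ask about a quantifier-free property of one individual.

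First, a polynomial in $1/\tau$ suffices for conjunctions of universal statements and linear statistical statements that each use a single reference class. These include the knowledge bases of Paris and Vencovská (1989), with rational statistics, and the default theories of Goldszmidt, Morris, and Pearl (1993). For $m\ge4$ defaults with a common tolerance, the worst-case exponent lies between $2^{m-1}-2$ and $2^m-1$.

Second, allowing two reference classes in a statement produces towers of every height. With $k\ge3$ unary predicates and unrestricted statements, $N$ may have to exceed $\exp_{2^k-4}(1/\tau)$.

Third, this is nearly the worst that can happen. Whenever maximum entropy decides the query and the tolerances are equal, $N\ge\exp_{2^k+1}(\tau^{-C})$ suffices.

Quantitative forms of entropy concentration go back to Jaynes (1982); see also Grünwald (2008). The closest work that we know is that of Oikonomou and Grünwald (2016), who give explicit sample sizes for linear constraints with tolerances. Such results control the distance between the vector of frequencies and the maximum-entropy point. Our question also requires knowing how rare the individual's class can become as $\tau$ shrinks. Straszak and Vishnoi (2019) bound approximate dual solutions of entropy problems when the features are fixed and the marginals vary. Here the tolerance enters the coefficients of the constraints, which need not be linear or convex. For the general upper bound we use o-minimality (Wilkie, 1996) and growth bounds in Hardy fields (Boshernitzan, 1982; Rosenlicht, 1983).

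Section 2 reviews the framework. Section 3 treats linear knowledge bases, and Section 4 treats the full unary language. Section 5 contains some closing remarks. Proofs are in the appendices.

## 2. Technical preliminaries

The framework of this section is that of GHK.

### 2.1 The language

A *unary* knowledge base uses $k$ unary predicates and finitely many constants, without equality. It is built from first-order logic and comparisons between polynomials, with rational coefficients, in proportion terms. The term $\|\alpha\mid\beta\|_x$ denotes the fraction of elements satisfying $\alpha$ within the *reference class* $\beta$. An unconditional proportion has reference class *true*. We usually omit the variable.

Given a vector $\vec\tau$ of positive tolerances, $\zeta\preceq_i\zeta'$ means $\zeta-\zeta'\le\tau_i$, and $\zeta\approx_i\zeta'$ means $|\zeta-\zeta'|\le\tau_i$. Denominators are then cleared, so a comparison with an empty reference class is true. We write $\tau_{\min}$ for the least tolerance used. A scalar superscript $\tau$ means that all tolerances equal $\tau$.

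There are $K=2^k$ *atoms*, or complete conjunctions of predicates and their negations. A *class* is a quantifier-free, proportion-free formula in one variable without constants; we identify it with a set of atoms. For $u\in\mathbb R^K$, put $u(\beta)=\sum_{A\in\beta}u_A$ and $u(\alpha\mid\beta)=u(\alpha\wedge\beta)/u(\beta)$. A finite world $W$ determines a point $\pi(W)$ of the probability simplex $\Delta^K$, listing the proportions of the atoms.

### 2.2 Degrees of belief

Let $\Pr_N^{\vec\tau}(\cdot\mid KB)$ be the uniform distribution on models of $KB$ with domain $\{1,\dots,N\}$. Its limit in $N$ is written $\Pr_\infty^{\vec\tau}$. The degree of belief $\Pr_\infty$ is the common limit, as $\vec\tau\to\vec0$, of the lower and upper limits in $N$, if there is one. As in GHK, we assume that for all small $\vec\tau$ the knowledge base has models of every large size.

Throughout, $KB=\psi(c)\wedge KB'$ and the query is $\varphi(c)$, where $\varphi$ and $\psi$ are classes and $c$ does not occur in $KB'$. This is a *simple query*. Given the rest of the world, $c$ is uniformly distributed over $\psi$. Hence

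$$\Pr\nolimits_N^{\vec\tau}(\varphi(c)\mid KB)=\mathbb E\big[\pi(W)(\varphi\mid\psi)\big],\tag{1}$$

where $W$ is a random model of $KB$ of size $N$.

### 2.3 Maximum entropy

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. GHK associate with $KB$ a set $Sol^{\vec\tau}\subseteq\Delta^K$, semialgebraic jointly in the point and in $\vec\tau$. Its closure is the *solution space* $S^{\vec\tau}$.

Call $w\in\Delta^K$ *$r$-interior* if $Sol^{\vec\tau}$ contains every $u\in\Delta^K$ that vanishes wherever $w$ does and satisfies $\|u-w\|_\infty\le r$. We use the following facts, which are contained in GHK's Lemma B.5 and the proof of their Theorem B.2.

**Theorem 2.1:** (GHK) *(a) The points $\pi(W)$ of models of size $N$ are exactly the points of $Sol^{\vec\tau}$ whose coordinates are multiples of $1/N$. (b) For all sufficiently small $\vec\tau$, the points that are $r$-interior for some $r>0$ are dense in $S^{\vec\tau}$.*

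Let $H(u)=-\sum_Au_A\ln u_A$, and let $Q^{\vec\tau}$ be the set of maximizers of $H$ on $S^{\vec\tau}$.

**Definition 2.2:** Maximum entropy *decides* the query, with value $p$, if $v(\psi)>0$ for all small $\tau$ and all $v\in Q^\tau$, and
$$\max_{v\in Q^\tau}|v(\varphi\mid\psi)-p|\longrightarrow0\qquad(\tau\to0).\quad∎$$

This is the situation in which GHK's Theorem 4.9 yields a single limiting value for equal tolerances. In particular, $p=\Pr_\infty(\varphi(c)\mid KB)$ whenever the latter exists. The definition allows $v(\psi)$ to tend to zero, as it does for any individual known to be exceptional.

We use the concentration phenomenon in the following standard form.

**Lemma 2.3:** *There is a constant $C_0$, depending only on the vocabulary, with the following property. If $W_0$ is a model of $KB$ of size $N\ge2$, then with probability at least $1-1/N$ a random model $W$ of that size satisfies*
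$$H(\pi(W))\ge H(\pi(W_0))-C_0\frac{\ln N}{N}.$$

All other constants, and the meaning of "sufficiently small", may depend on the knowledge base and query. We write $f\gtrsim g$ if $f/g$ is bounded below by a positive constant for small tolerances, and $f\asymp g$ if also $g\gtrsim f$.

## 3. Linear knowledge bases

### 3.1 A polynomial bound

**Definition 3.1:** $KB'$ is *linear* if it is a conjunction of statements $\forall x\,\xi(x)$, where $\xi$ is a class, and one or more comparisons $\zeta\preceq_i\zeta'$ or $\zeta\approx_i\zeta'$. In each comparison, $\zeta-\zeta'$ must be a rational affine combination of proportions of classes, all with the same reference class. Different comparisons may have different reference classes. ∎

A world satisfies a linear $KB'$ exactly when its vector of atom counts lies in a cone $\mathcal C^{\vec\tau}$. The cone consists of the nonnegative vectors $u$ that vanish on the atoms forbidden by the universal statements and satisfy finitely many inequalities

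$$a_j\cdot u\le\tau_j\,u(\beta_j).\tag{2}$$

Here $a_j$ is a rational vector supported on $\beta_j$, and $\tau_j$ now denotes the tolerance used by the $j$th inequality.

Let $\mu$ be the unique maximizer of $H$ on $\mathcal C^{\vec\tau}\cap\Delta^K$. Call an atom *possible* if some point of the cone is positive on it. Since $-s\ln s$ has infinite slope at $0$, the point $\mu$ is positive on every possible atom. In particular, $\mu(\psi)>0$. The main step is to make this positivity quantitative.

**Theorem 3.2:** *For every linear $KB'$ there is a constant $C$ such that, for all sufficiently small $\vec\tau$, every possible atom $A$ has $\mu_A\ge\tau_{\min}^{\,C}$.*

This is not a general property of linear constraints. On $\Delta^3$, maximizing entropy subject to $u_1+u_2/\tau\le1/10$ gives $u_2=e^{-\Theta(1/\tau)}$. What matters in (2) is that a tolerance only ever *relaxes* a constraint. We use this to change coordinates so that every inequality resembles a default, bounding one nonnegative sum by a small multiple of another. In those coordinates, room for one more individual of a suitable rare kind can always be made by removing boundedly many commoner ones.

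The same coordinates let us round $N\mu$ to a model with bounded error. This gives the following estimate.

**Theorem 3.3:** *For every linear $KB'$ there is a constant $C$ such that, for all sufficiently small $\vec\tau$ and all $N\ge C\max\{1/\tau_{\min},1/\mu(\psi)\}$, the knowledge base $KB$ has a model of size $N$ and*
$$\big|\Pr\nolimits_N^{\vec\tau}(\varphi(c)\mid KB)-\mu(\varphi\mid\psi)\big|\le C\sqrt{\frac{\ln N}{N\mu(\psi)}}.$$

The two theorems immediately yield a polynomial bound, however unequal the tolerances may be.

**Corollary 3.4:** *For every linear $KB'$ there is a constant $d$ such that, for all sufficiently small $\vec\tau$ and all $N\ge\tau_{\min}^{-d}$,*
$$\big|\Pr\nolimits_N^{\vec\tau}(\varphi(c)\mid KB)-\Pr\nolimits_\infty^{\vec\tau}(\varphi(c)\mid KB)\big|\le N^{-1/4}.$$

### 3.2 Defaults

A *default theory* is a linear $KB'$ whose comparisons all have the form $\|\alpha_j\mid\beta_j\|\approx_1 1$. By GHK's Theorem 4.15, the simple queries with degree of belief $1$ are then the maximum-entropy consequences of Goldszmidt et al. (1993). For these theories we can locate the worst-case exponent to within a factor of about two.

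**Theorem 3.5:**

*(a) For a default theory with $m$ defaults, $\mu(\psi)\gtrsim\tau^{2^m-1}$. Hence, if $d>2^m-1$, the error in Theorem 3.3 tends to $0$ with $\tau$, uniformly over $N\ge\tau^{-d}$.*

*(b) For each $m\ge4$ there are a theory with $m$ defaults and a simple query such that $\Pr_\infty(\varphi(c)\mid KB)=1$ and, with $N=\lceil\tau^{-d}\rceil$,*
$$\lim_{\tau\to0}\Pr\nolimits_N^\tau(\varphi(c)\mid KB)=
\begin{cases}
0&\text{if }2^{m-2}<d<2^{m-1}-2,\\
1&\text{if }d>2^{m-1}-2.
\end{cases}$$

The reversal has a simple explanation. One exception to a default needs about $1/\tau$ individuals who conform to it. Maximum entropy takes their existence for granted. In a finite population they may be so unlikely to exist that a different account of $c$ becomes far more probable.

## 4. Beyond linear knowledge bases

### 4.1 Towers of exponentials

Let $k\ge3$ and $h=K-3$. Name the $K$ atoms $R,M,D_1,\dots,D_{h-1},D^+,D^-$. Define nested classes by $B_h=D^+\vee D^-$ and $B_i=D_i\vee B_{i+1}$. Let $KB_k$ be the conjunction of $B_h(c)$ and

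$$\|B_1\|\preceq_1 0,\qquad
\|M\|+\sum_{i=1}^{h-1}\|B_{i+1}\mid B_i\|\preceq_2\frac1{100},\qquad
\|D^+\mid B_h\|\preceq_3\frac34.$$

**Theorem 4.1:** *There is a constant $C$ such that the following hold for all sufficiently small $\vec\tau$.*

*(a) Every maximum-entropy point $v$ of $KB_k$ has $v(B_h)>0$ and $v(D^+\mid B_h)=1/2$. Thus maximum entropy decides $D^+(c)$, and $\Pr_\infty(D^+(c)\mid KB_k)=1/2$.*

*(b) If $C/\tau_1\le N\le\exp_{K-4}(1/\tau_1)$, then $KB_k$ has a model of size $N$ and $\Pr_N^{\vec\tau}(D^+(c)\mid KB_k)\le1/N$.*

Here is the intuition. The second statement is a budget, and entropy favors spending it on $M$. If $B_i$ occupies a fraction $x$ of the domain, then one member of $B_{i+1}$ uses as much of the budget as $1/x$ members of $M$. So $B_{i+1}$ is exponentially rare in $1/x$, and the effect compounds along the chain. Until $N$ is enormous, $c$ is the only member of $B_h$. The third statement then forces $D^-(c)$.

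The example needs no disjunction or negation of statistical statements, and no relation among the tolerances. With three predicates it already gives a tower of height four.

The long sum serves only to economize on predicates. For any $h\ge2$, choose predicates that encode the classes $R,D_1,\dots,D_{h-1},D^\pm$, forbid the unused combinations, and add fresh predicates $P_1,\dots,P_{h-1}$. Let $KB_h^*$ be as above, with the budget statement replaced by
$$\|P_i\|+\|B_{i+1}\mid B_i\|\preceq_{3+i}\frac1{100}\qquad(1\le i<h).$$

**Theorem 4.2:** *The conclusions of Theorem 4.1 hold for $KB_h^*$, with $\exp_{h-1}$ in place of $\exp_{K-4}$.*

The example in the introduction is $KB_2^*$. The theorem shows that the restriction to one reference class in Definition 3.1 cannot be relaxed to two.

### 4.2 An upper bound

We now allow every unary knowledge base, including those with nested proportions, products, and Boolean combinations.

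**Theorem 4.3:** *Let $KB$ be a unary knowledge base with $K$ atoms, and suppose that maximum entropy decides the simple query $\varphi(c)$ with value $p$. For each $\epsilon>0$ there is a constant $C$ such that, for all sufficiently small $\tau$ and all*
$$N\ge\exp_{K+1}(\tau^{-C}),$$
*$KB$ has a model of size $N$ and $|\Pr_N^\tau(\varphi(c)\mid KB)-p|\le\epsilon$.*

The solution space need not be convex. A region giving the wrong answer may therefore come extremely close to the maximum entropy, and we must bound the difference from below. Every function definable in the real exponential field is bounded by some tower (van den Dries & Miller, 1994), but that theorem lets the height depend on the defining formula. We show that here it depends only on the number of atoms, regardless of the number and degrees of the constraints.

**Theorem 4.4:** *Let $X_t$ and $Y_t$ be semialgebraic families of nonempty compact subsets of $\Delta^K$, indexed by a real parameter $t$. Either $\max_{X_t}H=\max_{Y_t}H$ for all large $t$, or there is a constant $C$ such that, for all large $t$,*
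$$\Big|\max_{X_t}H-\max_{Y_t}H\Big|\ge\frac1{\exp_{K+1}(t^C)}.$$

GHK's expectation of fast convergence is borne out under the hypotheses of their Theorem 4.11. These require a unique maximum-entropy point $v$ at tolerance zero, with $v(\psi)>0$. They also require *essential positivity*, which means that $v$ remains the unique maximizer when all strict inequalities are weakened.

**Proposition 4.5:** *Under those hypotheses, Theorem 4.3 holds with $\tau^{-C}$ in place of $\exp_{K+1}(\tau^{-C})$.*

## 5. Conclusion

Counting worlds justifies maximum entropy only when the domain is large enough. For linear knowledge bases, the required size is polynomial in the precision of the statistics. For the full unary language, among simple queries that maximum entropy decides, the worst case is a tower whose height equals the number of atoms up to an additive constant.

Three questions remain. We have placed the worst-case height between $K-4$ and $K+1$, but have not found its exact value. Theorem 4.3 concerns equal tolerances, and we have not determined when it can be made uniform over tolerance vectors. Finally, Theorem 3.5 shows that the scaling $N=\tau^{-d}$ leads to default conclusions different from those of maximum entropy. It would be interesting to have a general description of them.

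## Appendix A. Proofs for Section 2

**Proof of Lemma 2.3:** Let $s$ be the number of constants. If some model of size $N$ has point $u$, then every partition of the domain with proportions $u$ supports between $1$ and $N^s$ models. The number of such partitions lies between $(N+1)^{-K}e^{NH(u)}$ and $e^{NH(u)}$. There are at most $(N+1)^K$ points $u$. The stated inequality therefore fails with probability at most $(N+1)^{2K}N^{s-C_0}$. Take $C_0=4K+s+1$. ∎

We also use the standard estimate

$$|H(u)-H(w)|\le K\delta\ln(1/\delta)\le K\sqrt\delta
\qquad\text{if }\|u-w\|_\infty\le\delta\le1/e.\tag{3}$$

## Appendix B. Proofs for Section 3

Consider the nonnegative pairs $(u,y)$ such that $u$ vanishes on forbidden atoms and $a_j\cdot u\le y_j$ for all $j$. They form a rational polyhedral cone that does not depend on $\vec\tau$. It is generated by finitely many nonzero vectors $(g^e,y^e)$, $e\in\mathcal E$, with nonnegative integer coordinates.

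If $u\in\mathcal C^{\vec\tau}$, we may take $y_j=\tau_ju(\beta_j)$. Hence there are weights $w_e\ge0$ such that

$$u=\sum_ew_eg^e,\qquad \sum_ew_ey^e_j=\tau_j\,u(\beta_j)\quad\text{for all }j.\tag{4}$$

Conversely, any nonnegative weights satisfying (4), with $\le$ in the second relation, give a point of $\mathcal C^{\vec\tau}$. Fix an integer $G\ge2$ that bounds $\sum_e(\|g^e\|_1+\|y^e\|_1)$ and every $\|a_j\|_\infty$.

**Proof of Theorem 3.2:** Assume that all tolerances are less than $1/(2G)$ and $1/K$. Represent $\mu$ as in (4), and let $D=2G^2+G+2$.

One of the $|\mathcal E|+1$ intervals $[\tau_{\min}^{D^{i+1}},\tau_{\min}^{D^i})$, $0\le i\le|\mathcal E|$, contains no weight. Write it as $[\sigma^D,\sigma)$, and call $e$ *large* if $w_e\ge\sigma$. Let $U$ be the union of the supports of the large $g^e$. Then $\mu_A\ge\sigma$ for $A\in U$, while the total mass outside $U$ is less than $G\sigma^D\le\sigma^2$. It suffices to show that $U$ contains every possible atom.

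Let $J$ be the set of $j$ for which $\beta_j$ meets $U$. If $j\in J$, then $\tau_j\mu(\beta_j)\ge\sigma^2$. This exceeds what the small weights can contribute to (4), so some large $e$ has $y_j^e\ge1$. If $j\notin J$, then $\tau_j\mu(\beta_j)<\sigma$, so every large $e$ has $y^e_j=0$.

Suppose that a possible atom lies outside $U$. Among the $e$ for which $g^e$ is not supported in $U$, choose one, $e^*$, of greatest weight. That weight is positive. For $j\notin J$, only generators of this kind meet $\beta_j$, so
$$w_{e^*}y_j^{e^*}\le\tau_j\mu(\beta_j)\le\tau_jGw_{e^*}<w_{e^*}.$$
Thus $y_j^{e^*}=0$ for $j\notin J$.

For small $s>0$, increase $w_{e^*}$ by $s$ and decrease every large weight by $2Gs$. For $j\in J$, the left side of the $j$th relation in (4) falls by at least $Gs$, and the right side falls by at most $2\tau_jG^2s\le Gs$. For $j\notin J$, the left side is unchanged and the right side does not fall. Therefore $\mu+sv\in\mathcal C^{\vec\tau}$, where
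$$v=g^{e^*}-2G\sum_{e\text{ large}}g^e.$$

Normalize $\mu+sv$ and differentiate its entropy at $s=0$. Optimality of $\mu$ gives
$$\sum_Av_A\ln(1/\mu_A)\le H(\mu)\sum_Av_A\le G\ln K.$$
On the left, $g^{e^*}$ contributes at least $\ln(1/(G\sigma^D))\ge(D-1)\ln(1/\sigma)$. The large generators subtract at most $2G^2\ln(1/\sigma)$. Hence $(G+1)\ln(1/\sigma)\le G\ln K$, which contradicts $\sigma<1/K$. ∎

**Lemma B.1:** *There is a constant $C$ such that, for all small $\vec\tau$ and all $N\ge C/\tau_{\min}$, the cone $\mathcal C^{\vec\tau}$ contains an integer vector $n$ with sum $N$ and $\|n-N\mu\|_1\le C$.*

**Proof:** Let $L=G^2+1$, and assume that $\tau_jG(L+1)\le1$ for all $j$. Represent $N\mu$ as in (4). Some $e^*$ has $g^{e^*}\ne0$ and $w_{e^*}\ge N/G$. Since $w_{e^*}y_j^{e^*}\le\tau_jN$, we have $y^{e^*}=0$. Choose an atom $A^*$ in the support of $g^{e^*}$.

Put $w'_e=\max(0,\lfloor w_e\rfloor-L)$. The integer vector $\sum_ew'_eg^e$ is at most $N\mu$ in each coordinate, and its sum falls short of $N$ by at most $G(L+1)$. Add as many copies of $g^{e^*}$ as fit, and put the remaining elements, fewer than $G$, in $A^*$. The resulting vector $n$ is within $2G(L+1)$ of $N\mu$. Moreover,
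$$\tau_jn(\beta_j)\ge\tau_jN\mu(\beta_j)-1,\qquad
a_j\cdot n\le\sum_ew'_ey^e_j+G^2\,\mathbf 1[A^*\in\beta_j].$$

If the last sum is positive, one of its weights was reduced by at least $L$. It is then at most $\tau_jN\mu(\beta_j)-L$, and (2) follows. If the sum is zero and $A^*\notin\beta_j$, then $a_j\cdot n\le0$. If it is zero and $A^*\in\beta_j$, then $\tau_jn(\beta_j)\ge\tau_{\min}N/G-1\ge G^2$, provided that $C\ge GL$. ∎

**Lemma B.2:** *For each $C_1$ there is $C_2$ with the following property. If $N$ is sufficiently large and $KB$ has a model of size $N$ whose count vector is within $C_1$ of $N\mu$, then with probability at least $1-1/N$ the point $u$ of a random model satisfies*
$$\sum_A(\sqrt{u_A}-\sqrt{\mu_A})^2\le C_2\frac{\ln N}N.$$

**Proof:** By (3) and Lemma 2.3, $H(\mu)-H(u)\le C_2\ln N/N$ with the stated probability. Optimality of $\mu$ on a convex set gives $\sum_Au_A\ln(u_A/\mu_A)\le H(\mu)-H(u)$ (Csiszár, 1975). Relative entropy is at least the displayed squared Hellinger distance. ∎

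**Proof of Theorem 3.3:** If $N\mu(\psi)$ exceeds the constant of Lemma B.1, the vector given by that lemma has $n(\psi)\ge1$. It is therefore the count vector of a model of $KB$, and Lemma B.2 applies.

Restrict the vectors $\sqrt u$ and $\sqrt\mu$ to $\psi$ and normalize each to Euclidean length one. The resulting vectors are at distance at most $2\|\sqrt u-\sqrt\mu\|_2/\sqrt{\mu(\psi)}$. By Cauchy–Schwarz, that distance bounds $|u(\varphi\mid\psi)-\mu(\varphi\mid\psi)|$. Now use (1). ∎

**Proof of Theorem 3.5:** (a) Put $\nu_j=\beta_j\wedge\neg\alpha_j$, $\omega_j=\beta_j\wedge\alpha_j$, and $\theta=\tau/(1-\tau)$. The $j$th default says that $u(\nu_j)\le\theta u(\omega_j)$. Discard the impossible atoms, and the defaults that no possible atom falsifies. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_j\ge0$, zero for slack constraints, such that
$$\ln\mu_A=-H(\mu)-\sum_{j:A\in\nu_j}\lambda_j+\theta\sum_{j:A\in\omega_j}\lambda_j.$$
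(The constant term is identified by multiplying by $\mu_A$ and summing.)

Apply this to an atom falsifying the default with the largest multiplier. Theorem 3.2 gives $(1-m\theta)\max_j\lambda_j=O(\ln(1/\tau))$, so the last term above tends to zero. With $z_j=e^{-\lambda_j}$ we obtain the product form of Goldszmidt et al. (1993):

$$\mu_A\asymp\prod_{j:A\in\nu_j}z_j.\tag{5}$$

Number the defaults in decreasing order of $\mu(\omega_j)$. If the heaviest atom of $\omega_j$ lies in $\nu_i$, then $\mu(\omega_i)\ge\mu(\omega_j)/(K\theta)>\mu(\omega_j)$, so $i<j$. Hence $\mu(\omega_j)\gtrsim z_1\cdots z_{j-1}$. Either $z_j=1$, or the $j$th constraint is tight and
$$z_j\gtrsim\mu(\nu_j)=\theta\mu(\omega_j)\gtrsim\tau z_1\cdots z_{j-1}.$$
By induction $z_j\gtrsim\tau^{2^{j-1}}$, and (5) gives the result.

(b) Use atoms $R,Y,T_1,\dots,T_m,X_1,\dots,X_m$, and forbid all others. Let $\omega_j=T_j$. Define the classes $\nu_j$ by listing the defaults that each atom falsifies:

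| Atom | Defaults falsified |
|---|---|
| $R$ | none |
| $X_j$ | $j$ |
| $T_j$, for $j<m$ | $1,\dots,j-1$ |
| $T_m$ | $1,\dots,m-1$, except $2$ |
| $Y$ | $1,\dots,m-1$ |

The $j$th default is $\|T_j\mid T_j\vee\nu_j\|\approx_11$. Take $\psi=X_m\vee Y$ and $\varphi=X_m$. All the listed atoms are possible: give $T_j$ mass $s^j$ and every other atom mass $s^{m+1}$, for small $s$.

By (5), $\mu(\nu_j)\asymp\mu(X_j)\asymp z_j$. Thus $z_j=O(\tau)$, every constraint is tight, and $z_j\asymp\tau\mu(T_j)$. It follows that $z_j\asymp\tau^{2^{j-1}}$ for $j<m$. With $\kappa=2^{m-1}-2$, we get
$$\mu(T_m)\asymp\tau^{\kappa-1},\qquad\mu(X_m)\asymp\tau^\kappa,\qquad\mu(Y)\asymp\tau^{\kappa+1}.$$
So $\mu(\varphi\mid\psi)\to1$. Theorem 3.3 now gives both the value of $\Pr_\infty$ and the case $d>\kappa$.

Suppose that $2^{m-2}<d<\kappa$. Then $N\mu(X_j)\to\infty$ for $j<m$. Starting from the vector of Lemma B.1, remove one element from each of $X_1,\dots,X_{m-1}$. Put one of them in $Y$ and the rest in $R$. No count $n(\nu_j)$ or $n(\omega_j)$ changes, so we have a model of $KB$ to which Lemma B.2 applies. With probability tending to one, a random model therefore has
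$$n(T_m)\le2N\mu(T_m)+2C_2\ln N=o(1/\tau).$$
In such a model $n(X_m)\le\theta n(T_m)<1$, so $\varphi(c)$ is false. ∎

## Appendix C. Proofs for Section 4.1

Put $a=1/100$, and assume that all tolerances are at most $1/1000$.

**Proof of Theorem 4.1(a):** The solution space is the closure of the set of points that have $u(B_h)>0$ and satisfy the three inequalities. It contains the point with $u_M=a$ and $u_R=1-a$: give $B_j$ mass $s^j$, taken from $R$, split $B_h$ equally, and let $s\to0$. A feasible point with $u_M=0$ has $u_R\ge1-\tau_1$, and hence smaller entropy when $\tau_1$ is small. So every maximizer $v$ has $v_M>0$. It also has $v_R>0$.

Suppose that $v(B_h)=0$, and let $i$ be least with $v(B_i)=0$. By continuity, $v$ satisfies the budget inequality with its undefined terms omitted. For $j\ge i$, give $B_j$ mass $s^{j-i+1}$, splitting $B_h$ equally. Take the required mass $s$ from $D_{i-1}$, or from $R$ if $i=1$. The new conditional proportions total $O(s)$, so moving mass $O(s)$ from $M$ to $R$ restores the budget.

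The newly occupied atoms contribute entropy at least $s\ln(1/s)$, and all other changes cost $O(s)$. For small $s$ this contradicts maximality. Thus $v(B_h)>0$. Equalizing $D^+$ and $D^-$ preserves the constraints, so strict concavity gives $v(D^+\mid B_h)=1/2$. The value of $\Pr_\infty$ follows from GHK's Theorem 4.9. ∎

**Proof of Theorem 4.1(b):** Write $n_i=|B_i|$, $x_i=n_i/N$, and $r_i=n_{i+1}/n_i$. Taking $n_i=(100h)^{h-i}$, with $M$ and $D^+$ empty, gives a model whenever $N\ge(100h)^h/\tau_1$. By making $\tau_1$ small we may assume that $N$ is large.

For $\tau_1N\ge n_1\ge\dots\ge n_h\ge1$, the number of models with these sizes is

$$Z(n)=\binom N{n_1}\prod_{i<h}\binom{n_i}{n_{i+1}}\cdot q(n_h)\cdot\Lambda(\ell(n)),\tag{6}$$

where
$$\ell(n)=\Big\lfloor N\Big(a+\tau_2-\sum_{i<h}r_i\Big)\Big\rfloor,\qquad
\Lambda(\ell)=\sum_{0\le j\le\ell}\binom{N-n_1}j.$$
The factor $q(n_h)$ counts the choices of $c$ and $D^+$, so $1\le q(n_h)\le4^{n_h}$. In the relevant range, the ratio of consecutive binomial coefficients in $\Lambda$ is at least $0.988/0.011>e^4$. Hence

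$$\Lambda(\ell+1)\ge e^4\Lambda(\ell)\qquad\text{whenever }\ell+1\le(a+\tau_2)N.\tag{7}$$

*Step 1: the classes shrink exponentially.* Call $n$ *bad* if, for some $i<h$,
$$r_i\ge\max\{4h\,n_i^{-1/h},\ 2^he^{1-1/x_i}\}.$$
Given such an $i$, let $b=\lfloor n_i^{1/h}\rfloor$. Define $n'$ by $n'_j=n_j$ for $j\le i$ and $n'_j=b^{h-j}$ for $j>i$. Each new ratio is at most $1/b$, so their sum is at most $2h\,n_i^{-1/h}\le r_i/2$. Thus $\ell(n')\ge\ell(n)+Nr_i/2-1$, and (7) gives
$$\Lambda(\ell(n))\le e^{4-2Nr_i}\Lambda(\ell(n')).$$

The other factors of (6) that change are at least $1$ at $n'$. At $n$, their product is at most
$$(e\,2^h/r_i)^{n_{i+1}}\le e^{n_{i+1}/x_i}=e^{Nr_i}.$$
Therefore $Z(n)\le e^{4-Nr_i}Z(n')$. Each bad vector has probability at most $\exp(4-N^{1-1/h})$, and there are at most $N^h$ vectors. So the probability that $n$ is bad is $o(1/N)$.

If $n$ is not bad, then $x_i\le\tau_1$ gives, for small $\tau_1$,
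$$x_{i+1}=x_ir_i\le\max\{N^{-1/h},e^{-1/x_i}\}.$$
Since also $x_{i+1}\le x_i$, induction yields
$$x_i\le\max\{N^{-1/h},1/\exp_{i-1}(1/\tau_1)\}.$$
We have $N\le\exp_{h-1}(1/\tau_1)$, because $h-1=K-4$. It follows that $x_{h-1}\le1/\ln N$.

*Step 2: the last class is a singleton.* Fix $n_1,\dots,n_{h-1}$ with $x_{h-1}\le1/\ln N$. Changing $n_h$ from $j\ge2$ to $1$ raises $\ell$ by at least $(j-1)\ln N-1$. By (6) and (7),
$$Z(n_1,\dots,n_{h-1},j)\le4^jN^{j-1}e^4N^{-4(j-1)}\,Z(n_1,\dots,n_{h-1},1).$$
The coefficients on the right sum, over $j\ge2$, to $O(N^{-3})$. Together with Step 1, this shows that $n_h=1$ with probability at least $1-1/N$. When $n_h=1$, the third statement forces $D^+$ to be empty. ∎

**Proof of Theorem 4.2:** For (a), the constraints involve only the distribution over $R,D_i,D^\pm$ and the separate proportions of the $P_i$. A maximizer is therefore the product of these marginals, and its entropy is their sum. Let $H_2$ denote binary entropy. If some $P_i$ had proportion zero, the entropy would be at most $(h-2)H_2(a)+o(1)$, whereas $(h-1)H_2(a)$ is attainable. So each $P_i$ has positive proportion. The preceding perturbation now applies, with each budget restored by reducing the corresponding $P_i$.

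For (b), the last factor of (6) becomes $\prod_{i<h}\Lambda(\ell_i)$, where $\ell_i=\lfloor N(a+\tau_{3+i}-r_i)\rfloor$ and $\Lambda(\ell)=\sum_{0\le j\le\ell}\binom Nj$. Inequality (7) still holds. In addition,
$$\Lambda(\ell+1)\le\Big(1+\frac N{\ell+1}\Big)\Lambda(\ell)\le201\,\Lambda(\ell)\qquad\text{if }\ell+1\ge aN/2.$$

In the definition of a bad vector, replace $4h$ by a larger constant $C_1$. Then $1/b\le2r_i/C_1\le a/2$. Passing from $n$ to $n'$ gains a factor of at least $e^{2Nr_i-4}$ in the $i$th budget, as before. Each later budget loses a factor of at most $201^{N/b+1}$. For large $C_1$, the total loss is at most $e^{Nr_i/2}$. Thus $Z(n)\le e^{4-Nr_i/2}Z(n')$. Since $r_i/2\ge N^{-1/h}$, the rest of both steps is unchanged. ∎

## Appendix D. Proofs for Section 4.2

The real field with exponentiation is o-minimal (Wilkie, 1996): every definable subset of the line is a finite union of points and intervals. We use some standard consequences (van den Dries, 1998). A definable family of nonempty sets has a definable selection. A definable function of $t$ is eventually differentiable, monotone, and of constant sign. The germs at $+\infty$ of definable functions thus form an ordered field $\mathcal H$ that is closed under differentiation.

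Let $\mathcal O_j$ be the subring of those $f\in\mathcal H$ such that $|f|\le\exp_j(t^C)$ eventually, for some $C$.

The first lemma places the maximum entropy in a small field closed under differentiation. The use of derivations that respect logarithms goes back to Ax (1971).

**Lemma D.1:** *Let $X_t$ be as in Theorem 4.4, and let $\eta(t)=\max_{X_t}H$. There is a subfield $E$ of $\mathcal H$ that contains $\mathbb R(t)$ and $\eta$, is finitely generated over $\mathbb R$, is closed under differentiation, and has transcendence degree at most $K$ over $\mathbb R(t)$.*

**Proof:** Choose a definable maximizer. Set aside the coordinates that are eventually zero, and call the others $u_1,\dots,u_s$. Put $\ell_i=\ln u_i$, $F_0=\mathbb R(t,u)$, and $F=F_0(\ell)$. Then $\eta=-\sum_iu_i\ell_i\in F$. Renumber so that $u_1,\dots,u_d$ is a transcendence basis of $F_0$ over $\mathbb R(t)$. Let $\partial_1,\dots,\partial_d$ be the corresponding partial derivations of $F_0$.

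We first show that

$$\sum_{i=1}^s(\partial_ju_i)\,\ell_i=0\qquad(1\le j\le d).\tag{8}$$

Present $F_0$ over $\mathbb R(t,u_1,\dots,u_d)$ by the successive minimal polynomials of $u_{d+1},\dots,u_s$. Their denominators and their triangular Jacobian are nonzero germs. For each large $t$, the implicit function theorem therefore gives a manifold $V_t$ through $u(t)$ on which they vanish. Its tangent vectors at $u(t)$ include the vectors $(\partial_ju)(t)$.

Consider one of the finitely many polynomials describing $X_t$. If it is nonzero at the germ $(t,u)$, then for large $t$ it has constant sign near $u(t)$. If it is zero there, it is a combination of the minimal polynomials, with denominators that are nonzero germs. It then vanishes on $V_t$ near $u(t)$. So a neighborhood of $u(t)$ in $V_t$ lies in $X_t$, and $H$ is stationary along $V_t$ at $u(t)$. Since $\sum_i\partial_ju_i=0$, this proves (8).

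The relations (8) express $\ell_1,\dots,\ell_d$ in terms of $\ell_{d+1},\dots,\ell_s$ over $F_0$. Hence $F$ has transcendence degree at most $d+(s-d)\le K$ over $\mathbb R(t)$.

Call an $\mathbb R$-linear derivation $\delta:F\to\mathcal H$ *logarithmic* if $\delta\ell_i=\delta u_i/u_i$ for all $i$. Let $\mathcal D$ be the set of logarithmic derivations $D:F\to F$ with $Dt=0$, and define
$$E=\{f\in F:Df=0\text{ for all }D\in\mathcal D\}.$$
This is a field between $\mathbb R(t)$ and $F$, so it is finitely generated and has the required transcendence degree. On $F_0$, each $D\in\mathcal D$ is a linear combination of the $\partial_j$. By (8), $D\eta=-\sum_i(Du_i)(\ell_i+1)=0$. Thus $\eta\in E$.

It remains to prove closure under differentiation. A logarithmic derivation is specified by its values on $t,u,\ell$, subject to linear equations over $F$. With the extra equation $\delta t=1$, this system has the solution $d/dt$ over $\mathcal H$. It therefore has a solution $\delta:F\to F$, and $d/dt-\delta$ is an $\mathcal H$-linear combination of members of $\mathcal D$. So $f'=\delta f$ for every $f\in E$.

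For $D\in\mathcal D$, the commutator $[D,\delta]$ annihilates $t$ and satisfies
$$[D,\delta]\ell_i=D(\delta u_i/u_i)-\delta(Du_i/u_i)=([D,\delta]u_i)/u_i.$$
It therefore belongs to $\mathcal D$. For $f\in E$ we obtain $D(\delta f)=[D,\delta]f+\delta(Df)=0$. Hence $f'\in E$. ∎

The next lemma is a known growth bound (Boshernitzan, 1982; Rosenlicht, 1983). We include its short proof.

**Lemma D.2:** *If a field $E$ with $\mathbb R(t)\subseteq E\subseteq\mathcal H$ is closed under differentiation and has transcendence degree at most $r$ over $\mathbb R(t)$, then $E\subseteq\mathcal O_r$.*

**Proof:** Suppose that $f_0\in E\setminus\mathcal O_r$ is positive, and define $f_{i+1}=f_i'/f_i$. Integration shows that $f'/f\in\mathcal O_j$ implies $f\in\mathcal O_{j+1}$. Thus $f_i\notin\mathcal O_{r-i}$ for $0\le i\le r$, and each of these germs tends to $+\infty$.

If $f_{i+1}^n\ge f_i$ eventually, then $(f_i^{-1/n})'\le-1/n$ eventually, which is impossible for a positive function. So each of $f_0,\dots,f_r$ exceeds every power of the next member of the list $f_0,\dots,f_r,t$. These $r+2$ germs are therefore algebraically independent over $\mathbb R$, a contradiction. ∎

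Applying this lemma to two maxima at once would give height $2K$. The next lemma reduces the cost of comparing them to one exponential. It uses an ascending chain of ideals to obtain a linear differential equation, as in Novikov and Yakovenko (1999).

**Lemma D.3:** *Let $E_1,E_2\subseteq\mathcal O_K$ be fields that are finitely generated over $\mathbb R$ and closed under differentiation. Every element of $\mathcal H$ that is algebraic over the field they generate lies in $\mathcal O_{K+1}$.*

**Proof:** Let $\mathcal A\subseteq\mathcal O_K$ be the ring generated by $E_1$ and $E_2$. It is closed under differentiation. It is Noetherian, being a localization of a finitely generated $\mathbb R$-algebra.

Take $0\ne f\in\mathcal A$. The chain of ideals $(f)\subseteq(f,f')\subseteq\cdots$ stabilizes, so $f^{(n)}=\sum_{i<n}a_if^{(i)}$ for some $n\ge1$ and $a_i\in\mathcal A$. The vector $y=(f,\dots,f^{(n-1)})$ therefore satisfies $\|y'\|_2\le\exp_K(t^C)\|y\|_2$. Integrating $(\ln\|y\|_2)'$ gives

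$$\|y(t)\|_2\ge1/\exp_{K+1}(t^{C'})\tag{9}$$

for some $C'$ and all large $t$.

Suppose that $1/f\notin\mathcal O_{K+1}$. Then $|f|\le1/\exp_{K+1}(t^C)$ eventually, for every $C$. Both $|f|$ and $|f'|$ eventually decrease to zero, so $|f'(t)|\le|f(t-1)|$. Hence $f'$ has the same property, and by induction so do all higher derivatives. This contradicts (9).

Thus the fraction field of $\mathcal A$ lies in $\mathcal O_{K+1}$. A root of a monic polynomial is bounded by one plus the largest absolute value of its coefficients, which handles algebraic elements. ∎

**Proof of Theorem 4.4:** Apply Lemmas D.1 and D.2 to each family. If the difference of the maxima is a nonzero germ, apply Lemma D.3 to its reciprocal. ∎

**Proof of Theorem 4.3:** Put $t=1/\tau$ and $X_t=S^\tau$, and let
$$Y_t=\{u\in S^\tau:|u(\varphi\wedge\psi)-p\,u(\psi)|\ge(\epsilon/2)\,u(\psi)\}.$$
These are compact semialgebraic families. By Definition 2.2, $Y_t$ is disjoint from $Q^\tau$ for large $t$. If $Y_t$ is eventually empty, put $\gamma=1$. Otherwise put
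$$\gamma=\min\Big\{1,\ \max_{X_t}H-\max_{Y_t}H\Big\}>0.$$
By Lemmas D.1–D.3, every germ algebraic over $\mathbb R(t,\gamma)$ lies in $\mathcal O_{K+1}$.

We next find a model of nearly maximal entropy. For $\delta>0$, let $\rho(\tau,\delta)$ be the supremum of those $r\in(0,1]$ such that every point of $S^\tau$ is within $\delta/2$, in the maximum norm, of an $r$-interior point. By Theorem 2.1(b) and compactness, $\rho(\tau,\delta)>0$ for all small $\tau$ and all $\delta>0$. The function $\rho$ is semialgebraic, by quantifier elimination.

Take $\delta=(\gamma/4K)^2$. The germ $\rho=\rho(1/t,\delta(t))$ is then algebraic over $\mathbb R(t,\gamma)$. Hence $1/\rho$, $1/\delta$, and $1/\gamma$ all lie in $\mathcal O_{K+1}$. For a suitable $C$ and all large $t$, every $N\ge\exp_{K+1}(t^C)$ satisfies
$$N\ge\max\{2/\rho,\ 2/\delta,\ 2/\epsilon\},\qquad C_0\frac{\ln N}N<\frac\gamma2.$$

Choose a $(\rho/2)$-interior point within $\delta/2$ of a maximum-entropy point. Round each coordinate up or down to a multiple of $1/N$, preserving the sum and the zero coordinates. The result lies in $Sol^\tau$, so it is the point of a model by Theorem 2.1(a). By (3), its entropy is at least $\max_{X_t}H-\gamma/4$.

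Lemma 2.3 now shows that $\pi(W)\notin Y_t$ with probability at least $1-1/N$. By (1), the degree of belief at size $N$ is within $\epsilon/2+1/N\le\epsilon$ of $p$. ∎

**Proof of Proposition 4.5:** Let $S^{\le}$ be the solution space at tolerance zero with strict inequalities weakened. The proof of GHK's Proposition 4.6 shows that every limit point of $S^\tau$, as $\tau\to0$, lies in $S^{\le}$, and that $\liminf_{\tau\to0}\max_{S^\tau}H\ge H(v)$. Here $p=v(\varphi\mid\psi)$.

The closed inequality defining $Y_t$ excludes $v$, the unique maximizer on $S^{\le}$. By compactness, $\gamma$ is bounded below by a positive constant. Use that constant in place of $\gamma$ in the preceding proof. Then $\delta$ is constant, and $\rho$ is a positive semialgebraic function of $\tau$. It is therefore at least a power of $\tau$ for all small $\tau$. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics, 93*, 252–268.

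Bacchus, F., Grove, A. J., Halpern, J. Y., & Koller, D. (1996). From statistical knowledge bases to degrees of belief. *Artificial Intelligence, 87*, 75–143.

Boshernitzan, M. (1982). New "orders of infinity". *Journal d'Analyse Mathématique, 41*, 130–167.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability, 3*, 146–158.

Goldszmidt, M., Morris, P., & Pearl, J. (1993). A maximum entropy approach to nonmonotonic reasoning. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 15*, 220–232.

Grove, A. J., Halpern, J. Y., & Koller, D. (1994). Random worlds and maximum entropy. *Journal of Artificial Intelligence Research, 2*, 33–88.

Grünwald, P. (2008). Entropy concentration and the empirical coding game. *Statistica Neerlandica, 62*, 374–392.

Jaynes, E. T. (1982). On the rationale of maximum-entropy methods. *Proceedings of the IEEE, 70*, 939–952.

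Novikov, D., & Yakovenko, S. (1999). Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Annales de l'Institut Fourier, 49*, 563–609.

Oikonomou, K. N., & Grünwald, P. D. (2016). Explicit bounds for entropy concentration under linear constraints. *IEEE Transactions on Information Theory, 62*, 1206–1230.

Paris, J. B., & Vencovská, A. (1989). On the applicability of maximum entropy to inexact reasoning. *International Journal of Approximate Reasoning, 3*, 1–34.

Rosenlicht, M. (1983). The rank of a Hardy field. *Transactions of the American Mathematical Society, 280*, 659–671.

Straszak, D., & Vishnoi, N. K. (2019). Maximum entropy distributions: Bit complexity and stability. In *Proceedings of the 32nd Conference on Learning Theory*.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., & Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics, 85*, 19–56.

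Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*, 1051–1094.
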